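# Cross Validation with Fourier Measurements: Tight Bounds for Stopping OMP

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross validation (CV) selects one of the $d$ iterates of orthogonal matching pursuit (OMP) by testing them on a few additional measurements. If these are Gaussian, $O(\log d)$ of them suffice to come within a constant factor of the best iterate. This paper determines the number needed when they are rows of a Fourier or Hadamard matrix. Let the reconstruction matrix have restricted isometry constant $\delta_d\le 0.1$. We prove that the OMP-CV algorithm succeeds with $O(d)$ uniformly drawn rows, and that $O(\sqrt d)$ rows suffice if they are chosen adaptively after OMP has run. For every fixed approximation factor, we prove matching lower bounds of $\Omega(d)$ and $\Omega(\sqrt d)$ against all validation schemes of the respective kinds. The lower bounds hold without noise, for every sufficiently undersampled partial Fourier or Hadamard reconstruction matrix with sufficiently small $\delta_{2d}$. They concern worst-case signals, which may depend on that matrix.

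## 1 Introduction

Compressive sensing recovers a nearly sparse signal from far fewer linear measurements than it has entries. Greedy algorithms such as OMP do so through a sequence of increasingly detailed estimates. Stopping early leaves part of the signal unrecovered, while stopping late fits the noise. The right moment depends on quantities that are usually unknown.

Cross validation finds this moment by evaluating each estimate on measurements that were not used to compute it. Its theory is built on matrices with independent entries, for which the cost is tiny. Many instruments, however, can only measure Fourier or Hadamard coefficients. The cost of cross validation on such instruments is the subject of this paper.

### 1.1 Related Works

Boufounos, Duarte and Baraniuk [1] introduced CV as a stopping rule for sparse recovery. Ward [2] proved that $O(\log d)$ Gaussian or Bernoulli rows select a near-best estimate among any $d$ candidates, for any signal.

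Zhang, Chen, Boufounos and Gu [3] analyzed OMP-CV under the restricted isometry property (RIP), with $\delta_d<0.1$ in their numerical bounds. Their number of validation rows is also logarithmic in $d$. In a section on other sensing matrices, they argue from a variance calculation that random signs validate at least as well as Gaussian entries. Apart from one constant entry, a random Hadamard row consists of pairwise independent random signs. It is therefore natural to ask whether their guarantees extend to it.

For such rows, two upper bounds follow from known results, because all iterates lie in one coordinate subspace of dimension $d$. This subspace is embedded by $O(d\log d)$ uniform rows [4]. It is also embedded by $O(d)$ weighted rows chosen to suit it, using the active regression method of Chen and Price [5]. Bafarassat [6] observes that held-out Fourier coefficients cannot certify an arbitrary error, and avoids the difficulty with random phase masks. Here no masks are allowed.

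Several of our tools are borrowed.

- Dirac combs are the extremizers of the discrete uncertainty principle [7]. They underlie the RIP lower bounds in [8, 9].
- Sampling frequencies according to a known spectrum is the idea behind direct fidelity estimation [10] and optimal weighted least squares [11].
- Estimating the action of a random Gram matrix on one fixed vector is standard [4]. So is counting OMP steps by the decrease of the residual [12].

### 1.2 Our Contribution

We answer two questions about Fourier and Hadamard validation.

1. (Held-out rows) How many rows are needed if they are fixed before the data are seen?
2. (Adaptive rows) How many are needed if they may depend on the OMP iterates and on earlier validation measurements?

The answers, for a constant approximation factor and constant confidence, are given below. The upper bounds assume $\delta_d\le0.1$. The lower bounds hold for worst-case signals under Assumption 1 of Section 3.2.

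| Validation rows | Sufficient | Necessary |
|---|---|---|
| Held out | $O(d)$, Theorem 1 | $\Omega(d)$, Theorem 2 |
| Fully adaptive | $O(\sqrt d)$, Theorem 4 | $\Omega(\sqrt d)$, Theorem 3 |
| One batch, chosen after OMP | $O(\sqrt d\log d)$, Theorem 5 | $\Omega(\sqrt d)$, Theorem 3 |

Thus the logarithmic guarantees of [2, 3] cannot be extended to these rows, whatever selection rule is used. Among held-out schemes, unmodified OMP-CV is optimal up to a constant. Adaptivity improves both known upper bounds to $\sqrt d$, and no further.

The square root has a simple origin. A block of $n$ OMP steps can hide its spectrum in a fraction $1/n$ of the frequencies, and the path has room for $d/n$ such blocks. One can find a hidden block by sampling $n$ frequencies at random, or by probing each of the $d/n$ blocks. The two costs meet at $n=\sqrt d$.

Section 2 fixes the model and describes the structure of the OMP path. Sections 3 and 4 treat held-out and adaptive rows. Section 5 concludes, and the proofs are in the Appendix.

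## 2 Preliminaries

### 2.1 Notations

Let $\mathbf F\in\mathbb C^{N\times N}$ have entries of modulus one and satisfy $\mathbf F^*\mathbf F=N\mathbf I$. The main examples are the discrete Fourier transform (DFT) and the Walsh–Hadamard matrix. We call a row index $\omega$ a *frequency* and write $\mathbf Fv(\omega)$ for the corresponding entry of $\mathbf Fv$. The norm $\|\cdot\|$ is Euclidean, and $\langle u,v\rangle=u^*v$. For uniform $\omega$,

$$\mathrm E\,\overline{\mathbf Fu(\omega)}\,\mathbf Fv(\omega)=\langle u,v\rangle,\qquad\text{and}\qquad |\mathbf Fv(\omega)|^2\le n\|v\|^2\ \text{ if $v$ is $n$-sparse.}\tag{1}$$

The operator $P_B$ is the orthogonal projection onto the vectors whose transform is supported on the frequency set $B$.

The signal $x\in\mathbb C^N$ is arbitrary. A validation measurement at $\omega$ returns
$$Y=\mathbf Fx(\omega)+\nu,$$
where $\nu$ is fresh independent noise with mean zero and variance $\sigma^2$. Up to a common scale factor, this is the normalization of [3]. The number of validation measurements is $m_{\rm cv}$. The letters $C,c$ denote positive absolute constants, except where $c$ is an iteration index.

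### 2.2 Orthogonal Matching Pursuit with Cross Validation

OMP receives a reconstruction matrix $\mathbf A\in\mathbb C^{m\times N}$ and a vector $y$. It starts from $T^0=\emptyset$ and $\hat x^0=0$. Step $p$ adds an unused index that maximizes the modulus of $\mathbf A^*(y-\mathbf A\hat x^{p-1})$, giving the set $T^p$. Then $\hat x^p$ is the least squares fit to $y$ supported on $T^p$. Ties are broken by any fixed rule, and the algorithm runs for $d\ge2$ steps. Put

$$R_p=\|y-\mathbf A\hat x^p\|^2,\qquad \varepsilon_{\rm g}^p=\|x-\hat x^p\|^2+\sigma^2 .$$

As in [3], $\varepsilon_{\rm g}^p$ is the *generalized error*, and the *oracle* index $o$ minimizes it over $0\le p\le d$. OMP-CV returns an iterate that minimizes the CV residual $\sum_i|Y_i-\mathbf F\hat x^p(\omega_i)|^2$. In all theorems, $\mathbf A$, $y$ and $x$ are fixed, and probabilities refer to the validation stage.

**Definition 1** (Validation schemes). A scheme knows $\mathbf A$ and $y$, takes at most $m_{\rm cv}$ validation measurements, and outputs any vector $\tilde x$. It may be randomized.

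- It is *held-out* if the joint law of its frequencies depends on $\mathbf A$ only.
- It is *adaptive* if each frequency may also depend on $y$ and on the earlier measurements.
- It is *$K$-accurate* if, for every $x$, with $y=\mathbf Ax$ and $\sigma=0$, it satisfies $\|x-\tilde x\|^2\le K\min_p\|x-\hat x^p\|^2$ with probability at least $2/3$.

### 2.3 Restricted Isometry Property

The constant $\delta_s$ is the least $\delta$ such that $(1-\delta)\|v\|^2\le\|\mathbf Av\|^2\le(1+\delta)\|v\|^2$ for all $s$-sparse $v$. We use the following standard consequence [3, Lemma 4]. If $S,S'$ are disjoint, $|S|+|S'|\le s$ and $\delta_s<1$, then

$$\|\mathbf A_S^\dagger\mathbf A_{S'}\|\le\frac{\delta_s}{1-\delta_s}.\tag{2}$$

For $p\le q$, we call the restriction of $v=\hat x^q-\hat x^p$ to $T^q\setminus T^p$ the *new part* of $v$, and denote it by $v^\circ$.

**Lemma 1.** Let $\delta_d\le0.1$ and $v=\hat x^q-\hat x^p$ with $p\le q$. Then
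$$\|\mathbf Av\|^2=R_p-R_q\le1.1\|v^\circ\|^2,\qquad \|v-v^\circ\|\le\|v^\circ\|/9 .$$
Differences over non-overlapping ranges of iterations have orthogonal images under $\mathbf A$.

*Proof.* The vector $\mathbf Av$ is the difference of two least squares residuals. It lies in the span of $\mathbf A_{T^q}$ and is orthogonal to the span of $\mathbf A_{T^p}$. This gives the orthogonality and the identity. It also shows that $\mathbf Av$ is an orthogonal projection of $\mathbf Av^\circ$, and that $v-v^\circ=-\mathbf A_{T^p}^\dagger\mathbf Av^\circ$ on $T^p$. Now apply the RIP and (2). ∎

The next lemma drives Theorems 1 and 4. Seen from one iterate, the whole path can be detected by vectors with disjoint supports.

**Lemma 2** (Test vectors). Let $\delta_d\le0.1$, let $0\le a\le c\le b\le d$, and put $g_j=\hat x^j-\hat x^c$. From the path one can compute nonzero *test vectors* with disjoint supports in $T^b\setminus T^a$. Each is assigned to one side of $c$, and the following hold.

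1. For each $j\in[a,b]$ with $g_j\ne0$, some test vector $t$ on the side of $j$ satisfies $\operatorname{Re}\langle t,g_j\rangle\ge0.8\|t\|^2$ and $\|g_j\|\le2.3\|t\|$.
2. Every test vector $t$ on the side opposite to $j$ satisfies $|\langle t,g_j\rangle|\le\|t\|\|g_j\|/9$.
3. For every $L>0$, $\sum_{t:\|t\|\ge L}\|t\|^{-2}\le10/L^2$.

*Proof.* See Appendix A. ∎

The lower bounds require control of the path on particular signals. Call a unit vector *$n$-flat* if it has exactly $n$ nonzero entries, all of the same modulus.

**Lemma 3** (OMP on separated blocks). Let $\mathbf A$ have unit columns and $\delta_{2d}\le\delta$, where $0<\delta\le0.1$. Let $u_1,\dots,u_J$ be $n$-flat vectors with disjoint supports, with $2Jn\le d$. Put
$$\lambda=\frac{\delta}{2n},\qquad z=\sum_{j=1}^J\lambda^ju_j,\qquad y=\mathbf Az .$$
Then $\hat x^d=z$. Moreover, for at least $J/2$ values of $j$ there is a $p\le d$ with
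$$\|z-\lambda^ju_j-\hat x^p\|\le5\sqrt\delta\,\lambda^j.\tag{3}$$

*Proof.* See Appendix B. ∎

## 3 Cross Validation with Held-Out Rows

### 3.1 Performance of OMP-CV

**Theorem 1.** Let $\delta_d\le0.1$, let $x$ and $y$ be arbitrary, and let $0<\gamma\le1$. Draw the validation frequencies independently and uniformly. With probability at least $1-Cd/(\gamma^3m_{\rm cv})$, the OMP-CV output $\hat x^p$ satisfies
$$\varepsilon_{\rm g}^p\le(1+\gamma)\,\varepsilon_{\rm g}^o .$$

*Proof.* See Appendix C. ∎

Hence the error ratio tends to one in probability whenever $m_{\rm cv}/d\to\infty$. A subspace embedding cannot give this. If $T^d$ is a subgroup, injectivity on $\mathbb C^{T^d}$ requires a sample from each of $d$ frequency cosets, which takes about $d\log d$ uniform draws. The path of iterates is easier to preserve than its span.

### 3.2 Lower Bound for All Held-Out Schemes

**Assumption 1.** The factor $K$ is at least $1$, and $\mathbf F$ is the DFT or the Walsh–Hadamard matrix. The matrix $\mathbf A$ consists of the rows of $\mathbf F/\sqrt m$ indexed by a set $\Omega$ of $m$ frequencies, and
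$$\delta_{2d}\le\frac1{1000K},\qquad m\le\frac N{100K}.$$

For fixed $K$, a random set of order $d\log^4N$ frequencies satisfies this assumption with high probability, provided that $N/(d\log^4N)$ is large [13]. The lower bounds therefore apply to the usual reconstruction matrices.

Both lower bounds use sparse vectors with nearly disjoint spectra.

**Lemma 4.** Let $n\le N$, and consider either of the following cases.

- (a) $\mathbf F$ is the DFT or the Walsh–Hadamard matrix, $N$ and $n$ are powers of two, $\theta=0$ and $J=n$.
- (b) $\mathbf F$ is the DFT of any length, $0<\theta<1$ and $J=\lfloor\theta n/4\rfloor$.

Then there are disjoint frequency sets $B_1,\dots,B_J$ and $n$-flat vectors $u_1,\dots,u_J$ with $\|u_j-P_{B_j}u_j\|^2\le\theta$. If $Jn\le N$, the supports of the $u_j$ can be taken disjoint.

*Proof.* See Appendix D. ∎

**Theorem 2.** Under Assumption 1, every $K$-accurate held-out scheme has
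$$m_{\rm cv}\ge d/12$$
if $N$ is a power of two. For the DFT of any length, it has $m_{\rm cv}\ge cd/K-1$.

*Proof.* See Appendix E. ∎

**Remark 1** (A fixed sparse signal). The signals in Theorems 2 and 3 are nearly sparse, but they depend on $\Omega$. Ward's Gaussian guarantee and all our upper bounds cover such signals. For OMP-CV itself, the classical comb gives a lower bound with no such dependence.

Let $x=\beta\mathbf 1_H$, where $H$ is a subgroup of order $k$, and let $d=k$. Take uniform validation frequencies and symmetric noise, and break CV ties towards earlier iterates. With probability $(1-1/k)^{m_{\rm cv}}$, the transform of $x$ vanishes at every validation frequency. Given this event, symmetry shows that $\hat x^0$ has CV residual at most that of $\hat x^k$ with probability at least $1/2$. The output then misses an index of $H$, so its squared error is at least $\beta^2$. In contrast, whenever OMP finds $H$, the error of $\hat x^k$ does not grow with $\beta$.

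## 4 Cross Validation with Adaptive Rows

### 4.1 Lower Bound for All Adaptive Schemes

The iterates are ordered, so one might expect a binary search to find the oracle with logarithmically many measurements. The next theorem rules this out.

**Theorem 3.** Under Assumption 1, every $K$-accurate adaptive scheme has
$$m_{\rm cv}\ge\sqrt d/9-1$$
if $N$ is a power of two. For the DFT of any length, it has $m_{\rm cv}\ge c\sqrt{d/K}-2$.

*Proof.* See Appendix E. ∎

The proof adds about $\sqrt d$ combs with rapidly decreasing amplitudes, so that OMP fits them in order. Deleting one comb from the unobserved part of the spectrum leaves $y$ unchanged, but it moves the correct stopping point to the start of that comb. Each validation measurement can examine only one comb.

### 4.2 An Optimal Adaptive Scheme

A *density* is a function $\mu\ge0$ on the frequencies with average one. Draw $M$ frequencies independently, choosing $\omega$ with probability $\mu(\omega)/N$. For a reference iterate $c$, define

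$$Z_t=\frac1M\sum_{i=1}^M\frac{\overline{\mathbf Ft(\omega_i)}\,\bigl(Y_i-\mathbf F\hat x^c(\omega_i)\bigr)}{\mu(\omega_i)} .$$

Suppose that $|\mathbf Ft|^2\le S\mu\|t\|^2$ at every frequency. Then (1) gives

$$\mathrm EZ_t=\langle t,x-\hat x^c\rangle,\qquad \operatorname{Var}Z_t\le S\|t\|^2\varepsilon_{\rm g}^c/M.\tag{4}$$

The *weighted CV residual* of $\hat x^p$ is $M^{-1}\sum_i|Y_i-\mathbf F\hat x^p(\omega_i)|^2/\mu(\omega_i)$.

**Table 1: Adaptive validation**

> **Input:** the OMP path and a failure probability $\eta\in(0,1)$.
>
> **Initialization:** Set $[a,b]=[0,d]$ and $i=0$. Start with an empty list.
>
> **Repeat while $n=b-a\ge2$:**
>
> 1. Add $c=\lfloor(a+b)/2\rfloor$ to the list, and compute the test vectors of Lemma 2.
> 2. Let $\mathcal H$ be the set of test vectors with more than $\sqrt n$ nonzero entries. Take $\mu$ proportional to $\sqrt n+\sum_{t\in\mathcal H}|\mathbf Ft|^2/\|t\|^2$.
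> 3. Take $M_i=\lceil C2^{i/4}\sqrt n/\eta\rceil$ measurements from $\mu$.
> 4. Among the test vectors with $\operatorname{Re}Z_t\ge\|t\|^2/2$, find one of largest norm. Replace $[a,b]$ by the half, $[a,c]$ or $[c,b]$, on its side. If there is none, take $[a,c]$.
> 5. Increment $i$.
>
> **Final selection:** Add $a$ and $b$ to the list, and let $q$ be its length. Let $\mu$ be the average of $|\mathbf Fv|^2/\|v\|^2$ over the nonzero differences $v$ of listed iterates. Take $\lceil10q^3/\eta\rceil$ measurements from $\mu$. Omit this if all listed iterates coincide.
>
> **Return:** a listed iterate with the smallest weighted CV residual.

**Theorem 4.** Let $\delta_d\le0.1$, and let $x$ and $y$ be arbitrary. The scheme in Table 1 takes $O(\sqrt d/\eta)$ measurements. With probability at least $1-\eta$, its output satisfies
$$\varepsilon_{\rm g}^p\le K_0\,\varepsilon_{\rm g}^o,$$
where $K_0$ is an absolute constant.

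*Proof.* See Appendix F. ∎

The proof gives $K_0=459^2$, which we have not tried to optimize. For each fixed $K\ge K_0$, Theorems 3 and 4 show that the adaptive cost is $\Theta(\sqrt d)$ for every matrix satisfying Assumption 1.

**Remark 2** (Dynamic range). The signals in Theorem 3 have a very wide dynamic range, and this is unavoidable. Let $\Delta$ be the ratio of $R_0-R_d$ to the smallest nonzero decrement $R_p-R_{p+1}$. The construction in Appendix A produces at most $2+2\log_2\Delta$ test vectors. Taking $\mu$ to be the average of their normalized spectra gives (4) with $S=2+2\log_2\Delta$. With $O(S\log d/\eta)$ measurements per round, the proof of Theorem 4 then gives a total of $O((\log\Delta+\log d)\log^2d/\eta)$.

### 4.3 Validation in One Batch

At the price of a logarithm, it is enough to run OMP-CV with a suitable density. Put $n=\lceil\sqrt d\rceil$, and call the indices $0,n,2n,\dots$ below $d$, together with $d$, *checkpoints*. Let $v_1,v_2,\dots$ be the nonzero differences of iterates at consecutive checkpoints. Define the density

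$$\mu\ \propto\ n+\sum_l|\mathbf Fv_l|^2/\|v_l\|^2.\tag{5}$$

**Theorem 5.** Let $\delta_d\le0.1$, let $x$ and $y$ be arbitrary, and let $0<\eta<1$. Draw $m_{\rm cv}\ge C\sqrt d\log(2d/\eta)$ frequencies from (5). With probability at least $1-\eta$, every iterate that minimizes the weighted CV residual satisfies $\varepsilon_{\rm g}^p\le(441/\eta)\,\varepsilon_{\rm g}^o$.

*Proof.* See Appendix G. ∎

## 5 Conclusion

Under the stated RIP and undersampling assumptions, stopping OMP within a constant factor of the oracle takes $\Theta(d)$ held-out Fourier or Hadamard rows, or $\Theta(\sqrt d)$ adaptive ones, in the worst case. Both are polynomial in the number of iterations, whereas the Gaussian guarantees are logarithmic.

Two questions remain open. For a single batch chosen after OMP, our bounds differ by a factor $\log d$. Also, our lower bounds for arbitrary schemes let the signal depend on the reconstruction frequencies. They do not settle the case of a signal fixed before those frequencies are drawn.

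## Appendix

### A Proof of Lemma 2

Put $\tau_j=\|\mathbf Ag_j\|^2=|R_j-R_c|$. This is nondecreasing as $j$ moves away from $c$.

Treat each side separately, starting from $j_0=c$. Moving outwards within $[a,b]$, let $j_s$ be the first index with $\tau_{j_s}>0$ and $\tau_{j_s}\ge2\tau_{j_{s-1}}$. Let $u_s=\hat x^{j_s}-\hat x^{j_{s-1}}$, and let $t_s$ be its restriction to the symmetric difference of $T^{j_s}$ and $T^{j_{s-1}}$. These supports are disjoint over all $s$ and both sides.

We have $\tau_{j_s}/2\le\|\mathbf Au_s\|^2\le\tau_{j_s}$. Lemma 1 and the RIP therefore give
$$\tau_{j_s}/2.2\le\|t_s\|^2\le\tau_{j_s}/0.9.\tag{6}$$

*Part 1.* Let $j_s$ be the last selected index reached on the way from $c$ to $j$. Then $\tau_j<2\tau_{j_s}$, so $\|g_j\|^2\le(4.4/0.9)\|t_s\|^2\le2.3^2\|t_s\|^2$. Write
$$g_j=g_{j_{s-1}}+u_s+(\hat x^j-\hat x^{j_s}).$$
Of the two outer terms, the one over earlier OMP iterations vanishes on the support of $t_s$. The other has image of squared norm at most $\tau_{j_s}$, so its norm is at most $\sqrt{2.2/0.9}\,\|t_s\|$. Its new part is disjoint from the support of $t_s$. By Lemma 1, its restriction to that support has norm at most $0.18\|t_s\|$. Since $\langle t_s,u_s\rangle=\|t_s\|^2$, part 1 follows.

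*Part 2.* The support of an opposite test vector avoids the symmetric difference of $T^j$ and $T^c$. Apply Lemma 1.

*Part 3.* On one side, let $s_0$ be the first index with $\|t_{s_0}\|\ge L$. By (6), $\|t_s\|^2\ge2^{s-s_0}(0.9/2.2)L^2$ for $s\ge s_0$. Each side thus contributes at most $5/L^2$. ∎

### B Proof of Lemma 3

Let $S_j$ be the support of $u_j$. Let $p_j$ be the first time at which $S_1\cup\dots\cup S_j\subset T^p$, with $p_0=0$. *Phase $j$* consists of the steps taken from times $p$ with $p_{j-1}\le p<p_j$.

Consider such a time $p<d$. Put $\beta=\lambda^j/\sqrt n$ and $\ell=|S_j\setminus T^p|\ge1$, and let $w$ be the restriction of $z$ to the complement of $T^p$. The blocks after the $j$-th have total $\ell_1$ norm at most $2\lambda n\beta=\delta\beta$. Hence
$$\ell\beta^2\le\|w\|^2\le(1+\delta)\ell\beta^2,\qquad\|w\|_1\le(1+\delta)\ell\beta .$$

The vector $z-\hat x^p$ is $2d$-sparse and equals $w$ off $T^p$. Also, $\hat x^p$ fits $y$ at least as well as $z-w$ does. Therefore
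$$(1-\delta)\|w\|^2\le R_p\le(1+\delta)\|w\|^2 .$$

Let $r=y-\mathbf A\hat x^p$. Since $\mathbf A^*r$ vanishes on $T^p$, we have $R_p=\langle\mathbf A^*r,w\rangle$. It follows that
$$\|\mathbf A^*r\|_\infty\ge\frac{R_p}{\|w\|_1}\ge\frac{1-\delta}{1+\delta}\,\beta .$$
The columns have unit norm, so the next step lowers $R_p$ by at least the square of this quantity.

If $\ell_j$ indices of $S_j$ are missing when phase $j$ starts, its number of steps is consequently at most
$$\frac{(1+\delta)^4}{(1-\delta)^2}\,\ell_j\le(1+9\delta)\ell_j .$$
All phases thus finish within $1.9Jn<d$ steps, and $\hat x^d=z$.

At most $9\delta n$ steps of phase $j$ select an index outside $S_j$. Put $E_j=|S_j\cap T^{p_{j-1}}|$. Every index counted by $E_j$ was selected by such a step in an earlier phase, so $\sum_jE_j\le9\delta nJ$. Hence $E_j\le18\delta n$ for at least $J/2$ values of $j$.

For such a $j$, take $p=p_{j-1}$ and define $w$ as above. Then
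$$\|w-\lambda^ju_j\|\le(\sqrt{18\delta}+\delta)\lambda^j,\qquad\|w\|\le1.1\lambda^j .$$
The vector $z-\hat x^p-w$ is supported on $T^p$, where it equals $-\mathbf A_{T^p}^\dagger\mathbf Aw$. By (2), its norm is at most $1.3\delta\lambda^j$. Finally, $\sqrt{18\delta}+2.3\delta\le5\sqrt\delta$ for $\delta\le0.1$, which proves (3). ∎

### C Proof of Theorem 1

Write $M=m_{\rm cv}$, $T=T^d$, $\varepsilon=\varepsilon_{\rm g}^o$, $e=x-\hat x^o$ and $g_j=\hat x^j-\hat x^o$. We may assume $M\ge200d$, since otherwise the claim is empty for large $C$. Let $\Psi$ consist of the sampled rows of $\mathbf F/\sqrt M$. For $t$ supported on $T$, put
$$G(t)=\bigl((\Psi^*\Psi-\mathbf I)t\bigr)_T .$$
Each coordinate of $G(t)$ is a centered average of $M$ independent terms with variance at most $\|t\|^2$. Thus
$$\mathrm E\|G(t)\|^2\le d\|t\|^2/M.\tag{7}$$

**Step 1: A tail bound proportional to the sparsity.** Let $t$ be an $n$-sparse unit vector supported on $T$. Write $G(t)=M^{-1}\sum_i\xi_i$ with $\xi_i$ independent and centered. By (1),
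$$\mathrm E\|\xi_1\|^2\le d,\qquad\|\xi_1\|^2\le4dn,\qquad \mathrm E|\langle v,\xi_1\rangle|^2\le n\|v\|^2\ \text{ for all }v\in\mathbb C^T.$$
The variables $\|\xi_i\|^2$ and $\operatorname{Re}\langle\xi_i,\xi_l\rangle$, $i<l$, are pairwise uncorrelated. Hence
$$\operatorname{Var}\|G(t)\|^2\le\frac{4d^2n}{M^3}+\frac{2dn}{M^2}\le\frac{3dn}{M^2}.$$
The mean of $\|G(t)\|^2$ is at most $1/200$. Chebyshev's inequality gives
$$\mathrm P\bigl(\|G(t)\|>0.1\bigr)\le 200^2\cdot\frac{3dn}{M^2}\le\frac{600n}M .$$

**Step 2: A lower bound along the whole path.** Apply Lemma 2 on $[0,d]$ with $c=o$. The sparsities of the test vectors sum to at most $d$. So, except with probability $600d/M$, all of them satisfy $\|G(t)\|\le0.1\|t\|$.

On this event, take $g_j\ne0$ and its test vector $t$. Then
$$\operatorname{Re}\langle\Psi t,\Psi g_j\rangle\ge(0.8-0.23)\|t\|^2,\qquad\|\Psi t\|^2\le1.1\|t\|^2 .$$
By the Cauchy–Schwarz inequality and $\|g_j\|\le2.3\|t\|$,
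$$\|\Psi g_j\|^2\ge\|g_j\|^2/18\quad\text{for all }j.\tag{8}$$

**Step 3: Localization.** Let $\rho=\gamma/362$. With $\nu$ the vector of validation noises, put
$$W=\bigl(\Psi^*(\Psi e+\nu/\sqrt M)-e\bigr)_T .$$
As in (7), $\mathrm E\|W\|^2\le d\varepsilon/M$. Therefore $\|W\|\le\rho\sqrt\varepsilon$ except with probability $d/(\rho^2M)$.

The selected iterate has CV residual at most that of the oracle. For $g=g_p$, this says
$$\|\Psi g\|^2\le2\operatorname{Re}\langle e,g\rangle+2\operatorname{Re}\langle W,g\rangle.\tag{9}$$
Combining (8) and (9) gives $\|g\|\le72\sqrt\varepsilon$. If $\varepsilon=0$, the proof is complete.

**Step 4: The factor $1+\gamma$.** Consider the indices with $\|g_j\|\le72\sqrt\varepsilon$. On each side of $o$, group them by dividing the range of $|R_j-R_o|$ into intervals of length $\rho\varepsilon$. There are $O(1/\rho)$ groups. Choose one vector $t=g_j$ from each group.

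By Lemma 1, every $g$ in that group has $\|g-t\|^2\le\rho\varepsilon/0.9$. By (7), all representatives satisfy $\|G(t)\|\le\rho\sqrt\varepsilon$ except with probability $O(d/(\rho^3M))$. On this event,
$$\begin{aligned}\|\Psi g\|^2&\ge2\operatorname{Re}\langle\Psi t,\Psi g\rangle-\|\Psi t\|^2\\&=\|g\|^2-\|g-t\|^2+\operatorname{Re}\langle G(t),2g-t\rangle\ \ge\ \|g\|^2-218\rho\varepsilon .\end{aligned}$$
Together with (9), this yields
$$\varepsilon_{\rm g}^p-\varepsilon=\|g\|^2-2\operatorname{Re}\langle e,g\rangle\le(218+144)\rho\varepsilon=\gamma\varepsilon .$$
The failure probabilities sum to $O(d/(\gamma^3M))$. ∎

### D Proof of Lemma 4

(a) The rows of $\mathbf F$ are the characters $\chi_\omega$ of $\mathbb Z_N$ or of $\mathbb Z_2^{\log_2N}$. Take a subgroup $H$ of order $n$. Its annihilator has $n$ cosets $B_j=\omega_j+H^\perp$. Let $u_j$ equal $\overline{\chi_{\omega_j}}/\sqrt n$ on any one coset of $H$, and zero elsewhere. Its transform is supported on $B_j$. If $n^2\le N$, distinct cosets of $H$ can be used.

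(b) Put $L=\lceil N/(2n\theta)\rceil$. Since $2L+1\le4N/(n\theta)$, there are $J$ disjoint arcs $B_j$, each consisting of the frequencies within circular distance $L$ of a center $\omega_j$. Let $u_j$ equal $\overline{\chi_{\omega_j}}/\sqrt n$ on any $n$ consecutive indices, and zero elsewhere.

At circular distance $k$ from $\omega_j$, summing a geometric series gives $|\mathbf Fu_j|^2\le N^2/(4nk^2)$. Therefore
$$\|u_j-P_{B_j}u_j\|^2\le\frac2N\sum_{k>L}\frac{N^2}{4nk^2}\le\frac N{2nL}\le\theta .$$
If $Jn\le N$, the index intervals can be chosen disjoint. ∎

### E Proofs of Theorems 2 and 3

Put $\delta=1/(1000K)$. Use Lemma 4(a) if $N$ is a power of two, and Lemma 4(b) with $\theta=1/(100K)$ for general $N$. In each application below, $n\le d$ whenever $J\ge1$, and the claim is trivial if $J=0$. Define
$$h_j=P_{B_j\setminus\Omega}\,u_j .$$
These vectors are mutually orthogonal. They satisfy $\mathbf Ah_j=0$, and $\mathbf Fh_j$ vanishes outside $B_j$. Since $\|P_\Omega u_j\|^2=(m/N)\|\mathbf Au_j\|^2$,
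$$\|u_j-h_j\|^2\le\theta+1.1\frac mN\le\frac{0.021}K,\qquad\|h_j\|^2\ge0.979.\tag{10}$$

**Held-out schemes.** Choose $n\le d/2$. The sets $B_j$ are disjoint, and the law of the frequencies does not depend on $y$. Hence some $B_j$ is sampled with probability at most $m_{\rm cv}/J$.

For this $j$, compare the signals $u_j$ and $u_j-h_j$. They give the same $y$. They also give the same validation data unless $B_j$ is sampled.

- For $u_j$, Lemma 3 with one block shows that the oracle error is zero. Success requires $\tilde x=u_j$.
- For $u_j-h_j$, the iterate $\hat x^0=0$ and (10) show that success requires $\|\tilde x-(u_j-h_j)\|^2\le0.021$.

By (10), no output meets both requirements. The two success probabilities therefore sum to at most $1+m_{\rm cv}/J$. They also sum to at least $4/3$, so $m_{\rm cv}\ge J/3$.

In case (a), take the largest power of two with $n\le d/2$, so that $J>d/4$. In case (b), take $n=\lfloor d/2\rfloor$. This proves Theorem 2.

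**Adaptive schemes.** Choose $n$ with $2Jn\le d$, and take the $u_j$ with disjoint supports. Let $z$ and $\lambda$ be as in Lemma 3, and define
$$x_j=z-\lambda^jh_j .$$
All these signals give $y=\mathbf Az$, and hence the same OMP path. Let $\mathcal J$ be the set of indices satisfying (3), so that $|\mathcal J|\ge J/2$. For $j\in\mathcal J$, (3) and (10) give
$$\min_p\|x_j-\hat x^p\|\le\Bigl(5\sqrt\delta+\sqrt{0.021/K}\Bigr)\lambda^j\le\frac{\lambda^j}{3\sqrt K}.$$
Success on $x_j$ thus requires $\|\tilde x-x_j\|\le\lambda^j/3$. For $i>j$, orthogonality gives
$$\|x_i-x_j\|\ge\lambda^j\|h_j\|>(\lambda^j+\lambda^i)/3 .$$
Consequently, one output can succeed for at most one $j\in\mathcal J$.

Fix the internal randomness of the scheme, and run it on the signal $z$. It samples at most $m_{\rm cv}$ of the sets $B_j$. For every other $j$, its run on $x_j$ is identical, with the same queries, answers and output. It therefore succeeds on at most $m_{\rm cv}+1$ of the signals $x_j$, $j\in\mathcal J$. Averaging over the randomness gives
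$$m_{\rm cv}+1\ge\tfrac23|\mathcal J|\ge J/3 .$$

In case (a), take the largest power of two with $2n^2\le d$, so that $J>\sqrt{d/8}$. In case (b), take $n=\lfloor\sqrt{d/\theta}\rfloor$, so that $2Jn\le d$ and $J\ge\sqrt{\theta d}/8-1$. This proves Theorem 3. ∎

### F Proof of Theorem 4

Write $\varepsilon=\varepsilon_{\rm g}^o$ and $e=x-\hat x^o$.

**Step 1: One round of the search.** The test vectors have disjoint supports of total size at most $n$, so $|\mathcal H|\le\sqrt n$. The normalizing constant of $\mu$ is $\sqrt n+|\mathcal H|\le2\sqrt n$. Every test vector therefore satisfies
$$|\mathbf Ft|^2\le2\sqrt n\,\mu\|t\|^2 .$$
This holds by construction for $t\in\mathcal H$, and by (1) for the others. So (4) applies with $S=2\sqrt n$.

Condition on the earlier rounds. Suppose that $o\in[a,b]$ and that $g=\hat x^o-\hat x^c$ has $\|g\|>50\sqrt\varepsilon$. Let $t_*$ be the test vector that Lemma 2 associates with $o$. Then
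$$\|g\|\le2.3\|t_*\|,\qquad\|e\|\le0.046\|t_*\|,\qquad\varepsilon_{\rm g}^c\le(\|g\|+\sqrt\varepsilon)^2\le5.6\|t_*\|^2 .$$

Apply Chebyshev's inequality to each test vector with $\|t\|\ge\|t_*\|$, and sum using part 3 of Lemma 2. Except with probability $5000\sqrt n/M_i$, all of them satisfy
$$|Z_t-\langle t,g+e\rangle|\le0.15\|t\|^2 .$$
On this event,
$$\operatorname{Re}Z_{t_*}\ge(0.8-0.046-0.15)\|t_*\|^2>\|t_*\|^2/2 .$$
On the other hand, every opposite test vector with $\|t\|\ge\|t_*\|$ has
$$\operatorname{Re}Z_t\le(2.3/9+0.046+0.15)\|t\|^2<\|t\|^2/2 .$$
The scheme therefore keeps the half that contains $o$.

**Step 2: All rounds.** For a large enough constant in $M_i$, these failure probabilities sum to at most $\eta/2$. Outside the failure event, either some midpoint satisfies $\|\hat x^o-\hat x^c\|\le50\sqrt\varepsilon$, or $o$ survives as one of the final endpoints. In both cases, the best listed iterate has generalized error $\varepsilon_*\le51^2\varepsilon$.

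There are at most $\lceil\log_2d\rceil$ rounds, and round $i$ has $n\le2d/2^i$. Hence $\sum_iM_i=O(\sqrt d/\eta)$. The final selection takes $O(\log^3d/\eta)=O(\sqrt d/\eta)$ further measurements.

**Step 3: The final selection.** Use the best listed iterate as the reference in (4). Let $v\ne0$ be another listed iterate minus this one. Then (4) holds for $v$ with $S=q^2$. The two weighted residuals differ by $Q_v-2\operatorname{Re}Z_v$, where
$$Q_v=\frac1M\sum_i\frac{|\mathbf Fv(\omega_i)|^2}{\mu(\omega_i)} .$$
The variable $Q_v$ has mean $\|v\|^2$ and variance at most $q^2\|v\|^4/M$.

By Chebyshev's inequality, except with probability $5q^3/M\le\eta/2$, all these vectors satisfy
$$Q_v\ge\|v\|^2/2,\qquad|Z_v|\le2\|v\|\sqrt{\varepsilon_*} .$$
The selected iterate has $Q_v\le2\operatorname{Re}Z_v$, so $\|v\|\le8\sqrt{\varepsilon_*}$. Its generalized error is at most $81\varepsilon_*\le459^2\varepsilon$. ∎

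### G Proof of Theorem 5

The normalizing constant in (5) is at most $2n$. Let $v=\hat x^q-\hat x^p\ne0$ with $p<q$.

**Step 1: A correlated vector with controlled spectrum.** Split $[p,q]$ into at most three ranges: at most two ranges of at most $n$ steps, and at most one range between checkpoints. By Lemma 1, the difference $u$ over one of them satisfies
$$\langle\mathbf Au,\mathbf Av\rangle=\|\mathbf Au\|^2\ge\|\mathbf Av\|^2/3 .$$
Since $\|\mathbf A_{T^d}^*\mathbf A_{T^d}-\mathbf I\|\le0.1$,
$$\operatorname{Re}\langle u,v\rangle\ge(0.9/\sqrt3-0.1)\|u\|\|v\|\ge0.419\|u\|\|v\| .$$

If the range is one of the short ones, put $t=u^\circ$, which is $n$-sparse. Otherwise put $t=u$. In the latter case $t$ is a sum of consecutive $v_l$, and their squared norms sum to at most $(1.1/0.9)\|t\|^2$. Lemma 1, (1) and the Cauchy–Schwarz inequality give, in both cases,
$$\operatorname{Re}\langle t,v\rangle\ge0.3\|t\|\|v\|,\qquad|\mathbf Ft|^2\le3n\mu\|t\|^2 .$$

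**Step 2: A lower tail bound.** Normalize $\|t\|=\|v\|=1$. For $\omega$ drawn from $\mu$, put $X=|\mathbf Fv|/\sqrt\mu$ and $V=|\mathbf Ft|/\sqrt\mu$. Then
$$\mathrm EX^2=\mathrm EV^2=1,\qquad V^2\le3n,\qquad\mathrm EXV\ge0.3 .$$
The event $X^2>300n$ contributes at most $0.1$ to $\mathrm EXV$. By the Cauchy–Schwarz inequality, $\mathrm E[X^2;X^2\le300n]\ge0.04$.

Apply the multiplicative Chernoff bound to this truncated variable. The empirical mean of $X^2$ is at least $0.02$, except with probability $\exp(-m_{\rm cv}/(60000n))$.

**Step 3: Conclusion.** Apply Step 2 to the at most $d$ nonzero vectors $\hat x^j-\hat x^o$. For large $C$, the total failure probability is at most $\eta/2$.

The weighted residual of the oracle has mean $\varepsilon_{\rm g}^o$. It is therefore at most $2\varepsilon_{\rm g}^o/\eta$, except with probability $\eta/2$. The selected iterate has no larger weighted residual, so the triangle inequality gives
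$$0.02\,\|\hat x^p-\hat x^o\|^2\le8\varepsilon_{\rm g}^o/\eta .$$
Hence $\varepsilon_{\rm g}^p\le(1+20/\sqrt\eta)^2\varepsilon_{\rm g}^o\le(441/\eta)\,\varepsilon_{\rm g}^o$. ∎
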